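\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\title{Generalised Dining Philosophers without a Clock:\\
Deterministic Control with Subquadratic Response Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We study how long a hungry philosopher must wait when the controllers
are deterministic and have no clocks. The conflict graph is fixed, has
$N$ vertices and degree at most $\Delta$, and may be labelled in advance.
Nothing fails, a meal lasts at most $\mu$, and an exchange of messages
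with the neighbours lasts at most $\nu$. The worst-case response time is
$\Omega(\Delta\mu)$, while the best deterministic upper bounds known to us
date from the 1990s and are quadratic in $\Delta$.

We give a protocol with response time $O(\Delta\mu+\Delta\nu\log N)$, which
is optimal up to the logarithm when $\nu\le\mu$. We also break the
quadratic bound with no dependence on $N$, obtaining
$O(\Delta\mu+\Delta^{4/3}\nu)$ and
$O(\Delta^{8/7}\,\mathrm{polylog}(\Delta)\,(\mu+\nu))$. All three protocols
are built from one component, a distributed queue that is allowed to
enforce exclusion only approximately. We bound time only, and not the
number or size of messages.
\end{abstract}

\section{Introduction: The response time problem}
\label{sec:intro}

A process that competes for shared resources needs to know that it will
be served, and also when. In a large network, one hopes that the answer
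depends on the number of its competitors and hardly at all on the size of
the network. The standard setting for this question is the generalisation
of Dijkstra's Dining Philosophers~\cite{Dij71} to graphs.

\begin{defn}[\textbf{Generalised Dining Philosophers and response time}]
\label{defn:gdp}
Philosophers sit at the $N\ge2$ vertices of a \emph{conflict graph}
$G=\langle V,E\rangle$ whose degrees are at most $\Delta\ge1$. Each cycles
through thinking, being hungry and eating. The philosopher chooses when to
become hungry and when to finish a meal. Its \emph{controller} decides
only when a hungry philosopher starts to eat. A \emph{protocol} gives each
vertex a controller that communicates with the neighbouring controllers.
We require:
\begin{enumerate}
\item \textbf{Safety:} Meals of neighbours never overlap.
\item \textbf{Response time $T(\mu,\nu)$:} If every meal lasts at most
  $\mu$ and every exchange with the neighbours lasts at most $\nu$, then
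  nobody stays hungry for longer than $T(\mu,\nu)$.
\end{enumerate}
\end{defn}

If $G$ contains a clique of $\Delta$ philosophers who become hungry
together, one of them can be made to wait $(\Delta-1)\mu$. A response time
linear in $\Delta$ is therefore the best possible general guarantee.

Choppella, Viswanath and Sanjeev~\cite{CVS18} treat the problem as one of
feedback control. They build a central \emph{hub} controller, distribute
it into local controllers, and prove safety and starvation freedom with
the help of a global clock. They set response time aside. Their control
law serves neighbours in the order in which they became hungry, and this
creates long waiting chains. If the philosophers on a path become hungry
in quick succession, the last waits for about $N$ meals, although
$\Delta=2$.

Waiting chains can be cut without a clock, but the known deterministic
methods pay a second factor of $\Delta$. Awerbuch and Saks~\cite{AS90}
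obtain $O(\Delta\mu+\Delta^2\nu\log Z)$, where $Z$ is the range of the
identifiers. Choy and Singh~\cite{CS95} obtain $O(\Delta^2(\mu+\nu))$ from a
colouring fixed in advance. Randomisation gives expected time linear in
$\Delta$~\cite{ACS94}. To our knowledge, no deterministic asynchronous
protocol for general graphs has had a bound subquadratic in $\Delta$.

The objective of this paper is to give such protocols. Like Choy and
Singh, we assume that $G$ is fixed and that the controllers carry labels
computed from $G$ in advance. We assume that there are no failures, and we
do not restrict the number or size of messages. Under these assumptions,
every conflict graph has deterministic protocols, using no clocks and no
knowledge of $\mu$ or $\nu$, with the following response times.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Response time & Architecture & \\
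\hline
$O(\Delta\mu+\Delta\nu\log N)$ & local controllers with cluster hubs
  & Theorem~\ref{thm:hub}\\
$O(\Delta\mu+\Delta^{4/3}\nu)$ & local controllers
  & Theorem~\ref{thm:fourthirds}\\
$O(\Delta^{8/7}\log^{12}(2\Delta)\,(\mu+\nu))$ & local controllers
  & Theorem~\ref{thm:eightsevenths}\\
\hline
\end{tabular}
\end{center}

For $\nu\le\mu$, the first bound determines the worst-case deterministic
response time up to a factor $O(\log N)$. The first two together give the
optimal $O(\Delta\mu)$ whenever $\mu\ge\nu\min\{\log N,\Delta^{1/3}\}$. We do
not obtain a bound that is both nearly linear in $\Delta$ and independent
of $N$.

The development is modular. Its main component, the \emph{conveyor}, is a
variant of the distributed queue of Awerbuch and Saks. It differs in two
ways. Neighbours may share an entry point, with ties resolved by a
separate \emph{arbiter}. A philosopher may also enter alongside some of its
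competitors, provided that their total weight is small. Both changes
shorten the queue, and the length of the queue is the source of the second
factor of $\Delta$.

\paragraph{Paper roadmap}
Section~\ref{sec:systems} defines the model and the way components are
composed. Section~\ref{sec:conveyor} constructs the conveyor and proves
its safety and timing properties. Section~\ref{sec:hub} uses hub
controllers as arbiters and obtains the nearly linear bound.
Section~\ref{sec:dist} removes the dependence on $N$ by nesting conveyors.
We compare with earlier solutions in Section~\ref{sec:related} and list
open questions in Section~\ref{sec:conc}. The proofs use no outside
results.

\section{Systems without a Clock}
\label{sec:systems}

\subsection{Controllers and their interconnection}

A controller has output \emph{registers}, which only it writes and which
its neighbours may read. Each component of a protocol has its own register
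at every vertex, initially $\bot$. A controller may run several threads.
Apart from computing and writing, a thread has two operations.
\begin{enumerate}
\item A \emph{scan} reads a given register at every neighbour. Each read
  is atomic and occurs at some moment during the scan. Different
  neighbours may be read at different moments.
\item To \emph{await} some facts about the neighbours' registers is to
  scan repeatedly until each fact has been observed. We only await facts
  that remain true once they are true.
\end{enumerate}
In a network with reliable asynchronous messages, a scan is a request to
each neighbour followed by its reply. Our bounds therefore hold for
message passing, with $\nu$ equal to twice the largest message delay. A
\emph{fresh number} is the next value of a local counter.

\subsection{Time}

An execution is a sequence of events with nondecreasing real times,
finitely many of them in any bounded interval. The words ``before'',
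``after'' and ``overlap'' refer to the order of this sequence.
Computations and writes follow immediately on the event that enables them
and take no time. A scan lasts at most $\nu$ and a meal at most $\mu$.
There are no lower bounds on durations, and controllers cannot observe
time.

We use one timing fact repeatedly. If an await has begun by time $t$ and
all its facts hold at time $t$, then it ends by time $t+2\nu$. Indeed, the
scan in progress and one further scan suffice.

A finite response time implies starvation freedom even when meals and
scans are merely finite. To see this, cut the execution into consecutive
finite segments, each long enough to complete all meals and scans pending
at its start, and give the events of the $i$th segment the time $i$. The
controllers cannot notice the change, and now $\mu=\nu=1$.

\begin{notation}
The letters $j,k$ denote vertices. Logarithms have base two. For integers
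$u\le v$, we write $(u,v]$ for $\{u+1,\dots,v\}$. All constants hidden by
$O(\cdot)$ are absolute.
\end{notation}

\subsection{Stages and their composition}

A \emph{stage} is a component that wraps a piece of code, its
\emph{body}. A controller runs the entry code of the stage, then the body,
and then exits by writing $\bot$. The whole interval is a \emph{passage}.
The part from the last write of the entry code to the exit is a
\emph{stay}.

Stages are composed by nesting: the body of one stage is a passage through
the next. A controller starts the outermost passage when its philosopher
becomes hungry, and the innermost body is the meal.

Each passage through an inner stage lies within its own stay in the
enclosing stage and has the same duration. Consequently, bounds on
overlaps are inherited from the outside in, and bounds on time from the
inside out. Our overlap bounds hold whatever the body does, so the two
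arguments are not circular.

\subsection{The doorway}

The outermost stage is always an asynchronous doorway, as used by Choy and
Singh~\cite{CS95}. To enter, a controller scans once, records every value
other than $\bot$, and awaits a change in each recorded value. It then
writes a fresh number, which begins its stay.

\begin{lemma}[Doorway]
\label{lem:door}
A stay in the doorway overlaps at most one stay of each neighbour. If
every stay lasts at most $h$, then every passage lasts at most $2h+3\nu$.
\end{lemma}
\begin{proof}
Suppose that two stays of $j$ overlap a stay $x$ of its neighbour $k$. The
first ends after $x$ begins and the second begins before $x$ ends. Hence
the entry code for the second runs entirely within $x$. It records the
number written for $x$ and cannot finish before $x$ ends, a contradiction.

The first scan of a passage takes at most $\nu$. The recorded stays end
within a further $h$, and the await within a further $2\nu$. The
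controller's own stay adds at most $h$.
\end{proof}

\section{The Conveyor}
\label{sec:conveyor}

\subsection{Informal introduction to the conveyor}

The conveyor has positions $2L,2L-1,\dots,0$. Each vertex has a fixed
\emph{station} at a positive even position. A controller boards at its
station, moves down one position at a time, and runs the body at position
$0$. Before each move it waits for the neighbours that it saw directly
ahead on reaching its current position. It does not wait for neighbours
who appear there later.

It is thus the boarding controller that must take care. It looks for
neighbours at its station or one position behind it. If they weigh too
much, it withdraws and lets them go by. Otherwise it boards. Among the
neighbours of positive weight, only those that it has just seen can share
position $0$ with it.

\subsection{Formal structure of the conveyor}

\begin{defn}[\textbf{Conveyor specification}]
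\label{defn:spec}
A conveyor is specified by
\begin{enumerate}
\item a \emph{station map} $s:V\to\{1,\dots,L\}$;
\item a set $F\subseteq E$ of edges whose endpoints have equal stations,
  such endpoints being called \emph{peers}; and
\item a \emph{weight} $w(k,j)\in[0,1]$ for each ordered pair of neighbours.
  For peers, $w(k,j)=w(j,k)=1$. For all other pairs, $w(k,j)>0$ only if
  $s(j)>s(k)$.
\end{enumerate}
From the point of view of $k$, each passage, stay or attempt of a
neighbour $j$ has weight $w(k,j)$.
\end{defn}

The register of the conveyor holds either $\bot$ or a triple consisting of
a number, a position and a \emph{committed} bit. Controller $k$, with
$\sigma=2s(k)$, runs the following code.
\begin{description}
\item[C1 (Attempt).] Start an \emph{attempt} by writing a fresh number
  with position $\sigma$, uncommitted. Scan. The \emph{obstacles} of the
  attempt are the committed attempts of positive weight seen at position
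  $\sigma$ or $\sigma+1$. The attempt is \emph{clear} if its obstacles have
  total weight less than $1$.
\item[C2 (Decision).] As the arbiter directs, either \emph{commit} by
  setting the bit and go to C3, or \emph{withdraw} by writing $\bot$.
  After withdrawing, await that every obstacle has moved below $\sigma$ or
  ended, and return to C1.
\item[C3 (Ride).] For $p=\sigma,\sigma-1,\dots,1$, do the following. If
  $p<\sigma$, scan; if $p=\sigma$, reuse the scan of C1. Call this the
  \emph{scan at $p$}. Await that every attempt which it shows at position
  $p-1$, committed or not and of any weight, has left that position. Then
  write position $p-1$.
\item[C4 (Stay).] At position $0$, run the body and write $\bot$.
\end{description}

An attempt that commits is a \emph{trip}. A passage contains at most one
trip. Attempts are told apart by their numbers, so the awaited facts can
be recognised and remain true.

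\begin{defn}[\textbf{Arbiter}]
\label{defn:arbiter}
An \emph{arbiter with delay $S$} chooses when a controller that is ready
for C1 performs it, and makes the decision in C2. It commits only clear
attempts, and satisfies the following.
\begin{description}
\item[A1.] Of any two trips made by a pair of peers, one commits before
  the other starts.
\item[A2.] At most time $S$ elapses between becoming ready for C1 and
  committing or withdrawing.
\item[A3.] Each clear attempt of $k$ that is withdrawn can be charged to a
  trip of a peer whose passage overlaps that passage of $k$. Different
  attempts of $k$ are charged to different trips.
\end{description}
\end{defn}

If there are no peers, we use the \emph{trivial arbiter}: attempt at once,
and commit exactly when the attempt is clear. Its delay is $\nu$.

\subsection{Safety properties}

\begin{notation}
For an attempt $x$ and a position $p\ge0$, let $\pi_x(p)$ be the first
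write of $x$ that leaves $\bot$ or a position smaller than $p$ in the
register. We say that $x$ \emph{passes} $p$ at this event. If $x$ starts
below $p$, then $\pi_x(p)$ is its first write. The stay of a trip $x$ runs
from $\pi_x(1)$ to $\pi_x(0)$.
\end{notation}

The first lemma says that a lead, once established, is kept.

\begin{lemma}[No overtaking]
\label{lem:overtake}
Let $x$ and $y$ be trips of neighbours and let $p\ge1$. Suppose that the
scan of $y$ at $p$ reads the register of $x$'s owner after $\pi_x(p)$. Then
the stay of $y$ cannot begin before the stay of $x$ has ended.
\end{lemma}
\begin{proof}
At the moment of the read, either $x$ has passed $p-1$ or it is at $p-1$.
In the second case $y$ awaits its departure. So in both cases $\pi_y(p)$
can occur only after $\pi_x(p-1)$. For $p=1$ this is the claim. For $p>1$,
the scan of $y$ at $p-1$ starts after $\pi_y(p)$, so the hypothesis holds
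with $p-1$ in place of $p$. The result follows by induction.
\end{proof}

\begin{lemma}[Filtering]
\label{lem:filter}
For every stay of a vertex $k$, the stays of neighbours that overlap it
have total weight less than $1$. In particular, if $w(k,j)=1$, then stays
of $k$ and $j$ never overlap.
\end{lemma}
\begin{proof}
Let $x$ be the trip of $k$, and let $\sigma=2s(k)$. Let $y$ be a trip of a
neighbour $j$ with $w(k,j)>0$ whose stay overlaps that of $x$. Let $\rho$
be the read of $j$'s register in step C1 of $x$. By
Lemma~\ref{lem:overtake}, with $y$ leading and $p=\sigma$,
\begin{equation}
\label{eqn:notpassed}
\text{$y$ has not passed $\sigma$ when $\rho$ occurs.}
\end{equation}
There are two cases.
\begin{enumerate}
\item \textbf{$j$ and $k$ are peers.} The hypotheses are symmetric in $x$
  and $y$, so by A1 we may assume that $y$ commits before $x$ starts. By
  \eqref{eqn:notpassed}, the read $\rho$ shows $y$ committed at position
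  $\sigma$. Thus $x$ has an obstacle of weight $1$ and cannot commit. So
  this case does not occur.
\item \textbf{$s(j)>s(k)$.} Then $y$ starts at position $\sigma+2$ or
  higher and, after committing, writes position $\sigma+1$. Suppose that
  this write comes after $\rho$. The first write of $x$, which is
  $\pi_x(\sigma+1)$, comes before $\rho$. Lemma~\ref{lem:overtake}, with
  $x$ leading and $p=\sigma+1$, then shows that the stays are disjoint, a
  contradiction. So $y$ writes $\sigma+1$ before $\rho$. By
  \eqref{eqn:notpassed}, $\rho$ shows $y$ committed at $\sigma+1$ or
  $\sigma$. Hence $y$ is an obstacle of $x$.
\end{enumerate}
Every overlapping stay of positive weight therefore belongs to an obstacle
of $x$, and $x$ is clear.
\end{proof}

\subsection{Timing properties}

\begin{lemma}[Time at a position]
\label{lem:speed}
If every stay lasts at most $h$ and the arbiter has delay $S$, then no
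attempt remains at position $p$ for longer than $\tau_p=h+S+3p\nu$.
\end{lemma}
\begin{proof}
We use induction on $p$. The time at position $0$ is a stay. Suppose that
an attempt arrives at position $p\ge1$ at time $t$. If $p$ is its starting
position, it is committed or withdrawn by time $t+S$, and in the latter
case we are done.

The scan at $p$ ends by $t+\nu$. By induction, the attempts that it shows
at $p-1$ have all left by $t+\nu+\tau_{p-1}$. Since $\tau_{p-1}\ge S$, the
await of C3 has begun by that time. It ends within a further $2\nu$, that
is, by $t+\tau_p$.
\end{proof}

\begin{defn}[\textbf{Load}]
A conveyor has \emph{load} at most $R$ if, for each passage through it,
the overlapping passages of neighbours have total weight at most $R$.
\end{defn}

\begin{lemma}[Time of a passage]
\label{lem:time}
If the load is at most $R$, every stay lasts at most $h$, and the arbiter
has delay $S$, then every passage lasts at most
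\[
8\,(R+L)\,(h+S+6L\nu).
\]
\end{lemma}
\begin{proof}
Put $\tau=\tau_{2L}=h+S+6L\nu$. Fix a passage of $k$, and let
$\sigma=2s(k)$. We first count its withdrawn attempts.

An attempt that is not clear has obstacles of total weight at least $1$.
These are trips whose passages overlap the fixed passage. They all pass
$\sigma$ before $k$ attempts again, so none of them is an obstacle twice.
Since a passage has at most one trip, at most $R$ attempts are not clear.
Peers have weight $1$, so by A3 at most $R$ clear attempts are withdrawn.

A withdrawn attempt costs at most $S$ up to the decision. By
Lemma~\ref{lem:speed}, its obstacles pass $\sigma$ within a further
$2\tau$, and the await ends within a further $2\nu$. This is at most
$4\tau$ in all.

The successful attempt starts within $S\le\tau$ of $k$ becoming ready. It
visits at most $2L+1$ positions and spends at most $\tau$ at each. The
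passage therefore lasts at most $(8R+2L+2)\tau\le8(R+L)\tau$.
\end{proof}

\subsection{A first solution}

One conveyor already recovers the classical quadratic bound. We need it
later as a subroutine.

\begin{prop}[Quadratic response time]
\label{prop:quadratic}
Every conflict graph has a deterministic protocol with response time
$O(\Delta\mu+\Delta^2\nu)$.
\end{prop}
\begin{proof}
Place one conveyor inside a doorway. Let $s$ be a proper colouring with
$L=\Delta+1$ colours. Take no peers, and let $w(k,j)=1$ whenever
$s(j)>s(k)$. Every edge has weight $1$ in one direction, so
Lemma~\ref{lem:filter} gives safety. By Lemma~\ref{lem:door}, the load is
at most $\Delta$. Apply Lemma~\ref{lem:time} with $h=\mu$ and $S=\nu$, and
then the time bound of Lemma~\ref{lem:door}.
\end{proof}

The quadratic term is essentially the product $RL\nu$. Each of $\Delta$
neighbours can block the station in turn, and each blocks it while news
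of a departure travels up $2L$ positions. The next two sections reduce
this product in different ways.

\section{N Diners with Hub control}
\label{sec:hub}

\subsection{Architecture and key idea}

A hub that sees all the contenders can resolve their conflicts in one
computation, but a single hub for the whole graph may be far away. We
therefore use many hubs, each serving a cluster of small radius. Adjacent
clusters receive different stations, so the conveyor resolves the
conflicts between them. Only logarithmically many stations are needed.

\begin{defn}[\textbf{Decomposition}]
An \emph{$(L,D)$-decomposition} of $G$ is a map $s:V\to\{1,\dots,L\}$ such
that, for each $i$, every connected component of the subgraph induced by
$s^{-1}(i)$ has radius at most $D$. These components are the
\emph{clusters}.
\end{defn}

This is a network decomposition in the sense of~\cite{AGLP89}. The next
lemma is the standard ball-growing construction~\cite{AP90,LS93}. We
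include its proof because we also need the bound $L\le\Delta+1$.

\begin{lemma}[Few stations and small clusters]
\label{lem:decomp}
$G$ has an $(L,D)$-decomposition with $L\le1+\min\{\Delta,\log N\}$ and
$D\le\log N$.
\end{lemma}
\begin{proof}
We fill the stations one at a time. Let $U$ be the set of vertices that
have no station yet, and set $W=U$. While $W$ is not empty, pick a vertex
of $W$, and let $B_r$ be the ball of radius $r$ around it in $G[W]$. Take
the least $r$ with $|B_{r+1}|\le2|B_r|$. Then $|B_r|\ge2^r$, so
$r\le\log N$. Give the current station to $B_r$ and delete $B_{r+1}$
from $W$.

The chosen balls are pairwise non-adjacent, and together they contain at
least half of $U$. Every other vertex of $U$ has a neighbour in one of
them. So after $i$ stations at most $N/2^i$ vertices remain, and each of
these has at least $i$ neighbours with stations. This gives both bounds
on $L$.
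\end{proof}

\subsection{The hub controller as an arbiter}

Fix an $(L,D)$-decomposition $s$, and let $F$ consist of all edges inside
clusters. In each cluster fix a spanning tree of depth at most $D$. Its
root is the \emph{hub}. A separate thread at every member of the cluster,
whether hungry or not, takes part in the following cycle. The hub starts
a new cycle as soon as the previous one ends.
\begin{description}
\item[H1.] A signal travels down the tree. Each member forwards it and
  then performs C1 if it is ready to do so; otherwise it just scans once.
  The list of members that made a clear attempt is collected up the tree.
\item[H2.] The hub chooses a maximal independent set of $G$ among the
  listed members, greedily in a fixed order, and sends it down the tree.
  The chosen members commit. All other attempts of this cycle are
  withdrawn. Acknowledgements of these writes are collected up the tree.
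\end{description}
Information crosses a tree edge when one endpoint writes it, tagged with
the cycle number, and the other awaits it.

\begin{lemma}[Hubs arbitrate]
\label{lem:hubarb}
This procedure is an arbiter with delay $O((D+1)\nu)$.
\end{lemma}
\begin{proof}
Only clear attempts commit. Peers lie in the same cluster and are never
chosen in the same cycle. Every decision of a cycle is carried out before
the next cycle starts. This proves A1.

A cycle consists of four sweeps of the tree, at a cost of at most $2\nu$
per level, and one scan by each member. It never waits for a ride or a
meal, so it lasts $O((D+1)\nu)$. A member that becomes ready has its
decision by the end of the next complete cycle. This proves A2.

If a clear attempt of $k$ is withdrawn, then by maximality some peer of
$k$ is chosen in the same cycle. Charge the attempt to that trip. Both
passages contain the moment of the hub's choice, and different attempts
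of $k$ belong to different cycles. This proves A3.
\end{proof}

The hub makes no effort to be fair. Fairness comes from the doorway, which
allows each neighbour to be preferred to $k$ at most once in a passage.

\subsection{Correctness and response time}

\begin{theorem}[Nearly linear response time]
\label{thm:hub}
In the model of Section~\ref{sec:systems}, a conflict graph with an
$(L,D)$-decomposition has a deterministic protocol with response time
\[
O\bigl((\Delta+L)(\mu+(L+D)\nu)\bigr).
\]
In particular, every conflict graph has a deterministic protocol with
response time $O(\Delta\mu+\Delta\nu\log N)$.
\end{theorem}
\begin{proof}
Place one conveyor inside a doorway. Its station map is the decomposition,
its peers are the neighbours within a cluster, and its arbiter is that of
Lemma~\ref{lem:hubarb}. Let $w(k,j)=1$ if $s(j)\ge s(k)$, and $w(k,j)=0$
otherwise. Neighbours with equal stations lie in one cluster, so this is a
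valid specification.

Every edge has weight $1$ in at least one direction, so
Lemma~\ref{lem:filter} gives safety. By Lemma~\ref{lem:door}, the load is
at most $\Delta$. Lemma~\ref{lem:time}, with $h=\mu$ and $S=O((D+1)\nu)$,
bounds a passage through the conveyor by the displayed expression. By
Lemma~\ref{lem:door}, the doorway changes this by a constant factor.

For the last statement, Lemma~\ref{lem:decomp} gives $\Delta+L=O(\Delta)$
and $L+D=O(\log N)$.
\end{proof}

\section{Distributed Solution independent of N}
\label{sec:dist}

\subsection{Architecture and key idea}

So far every weight has been $0$ or $1$. Suppose instead that competitors
have weight $1/d$. The load falls by a factor $d$, and by
Lemma~\ref{lem:filter} fewer than $d$ of them overlap any stay. An inner
conveyor, with load at most $d$, can then separate the survivors.

The inner conveyor is fast only if it has few stations, and with few
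stations it cannot handle every edge. So we sort the edges into levels.
Edges of low level need many stations, but each vertex has few such edges,
and the outer conveyor can afford to give them full weight. Edges of high
level are numerous and receive small weight, but few stations suffice for
them later.

The role of the hubs is taken by a dining protocol on a graph of smaller
degree. The idea of guarding entry to a queue by another protocol is due
to Rhee~\cite{Rhee98}.

\begin{lemma}[A protocol arbitrates]
\label{lem:lockarb}
A protocol for the graph $\langle V,F\rangle$ with response time
$T(\mu,\nu)$ yields an arbiter with delay $T(\nu,\nu)+\nu$.
\end{lemma}
\begin{proof}
Run a separate copy of the protocol. A controller becomes hungry in the
copy when it is ready for C1. Its meal in the copy consists of C1 and the
write of C2, which commits exactly when the attempt is clear. This meal
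contains one scan and no await, so it lasts at most $\nu$. Safety of the
copy gives A1, its response time gives A2, and A3 is vacuous.
\end{proof}

\subsection{Labels and levels}

\begin{lemma}[Halving labels]
\label{lem:labels}
If $\Delta<2^m$, the vertices can be given $m$-bit labels, with bits
numbered from $m$ down to $1$, such that the following holds for
$0\le\ell\le m$. Each vertex has fewer than $2^\ell$ neighbours whose labels
agree with its own in all bits above $\ell$.
\end{lemma}
\begin{proof}
We apply the familiar local cut argument~\cite{Lov66} repeatedly. The case
$\ell=m$ is the degree bound. Suppose that the bits above $\ell$ have been
chosen, and consider the edges whose endpoints agree in those bits. Choose
bit $\ell$ so that no change at a single vertex increases the number of
these edges that it cuts. Then at most half of these edges at each vertex
are uncut, which gives the claim for $\ell-1$.
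\end{proof}

Taking $\ell=0$ shows that neighbours have different labels.

\begin{notation}
The \emph{level} of an edge is the highest bit in which the labels of its
endpoints differ. If the level is $\ell$, the endpoint whose bit $\ell$ is
$1$ is an \emph{$\ell$-parent} of the other. For a set $I$ of levels, let
$s_I(k)$ be one plus the binary number formed by the bits of $k$ in $I$,
highest first.
\end{notation}

We use three facts about these definitions.
\begin{description}
\item[L1.] Each vertex has fewer than $2^\ell$ edges of level at most
  $\ell$. This is Lemma~\ref{lem:labels}.
\item[L2.] If $j$ is an $\ell$-parent of $k$ and $\ell\in I$, then
  $s_I(j)>s_I(k)$. This holds for every set $I$, because the labels agree
  in all bits above $\ell$.
\item[L3.] If $I=(b,m]$, the endpoints of an edge of level at most $b$
  have equal values of $s_I$.
\end{description}
Thus a conveyor with station map $s_I$ has $L=2^{|I|}$ and may give any
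weights in $[0,1]$ to parents with levels in $I$. If $I=(b,m]$, it may also
take the edges of level at most $b$ as its peer edges. Weights that we do
not mention are zero.

\subsection{Composing two conveyors}

\begin{theorem}[Exponent $4/3$]
\label{thm:fourthirds}
In the model of Section~\ref{sec:systems}, every conflict graph has a
deterministic protocol with response time $O(\Delta\mu+\Delta^{4/3}\nu)$.
\end{theorem}
\begin{proof}
Let $b$ be the least integer with $\Delta<2^{3b}$. Put $X=2^b$, so that
$X^3\le8\Delta$, and take labels with $m=3b$ bits. Nest a doorway, an outer
conveyor and an inner conveyor.
\begin{enumerate}
\item \textbf{Outer conveyor.} The station map is $s_{(b,3b]}$, so
  $L=X^2$. The peer edges are those of level at most $b$. Parents with
  levels in $(b,2b]$ have weight $1$, and parents with levels in $(2b,3b]$
  have weight $1/X$.

  By Lemma~\ref{lem:door} and L1, the load is at most $X^2+X^3/X=2X^2$.
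  The peer graph has degree less than $X$, so
  Proposition~\ref{prop:quadratic} and Lemma~\ref{lem:lockarb} give an
  arbiter with delay $O(X^2\nu)$.

  By Lemma~\ref{lem:filter}, stays never overlap across an edge of level
  at most $2b$, and each stay overlaps fewer than $X$ stays of parents of
  higher level.
\item \textbf{Inner conveyor.} The station map is $s_{(2b,3b]}$, so $L=X$.
  There are no peers, and parents with levels in $(2b,3b]$ have weight
  $1$. By the previous step, the load is at most $X$. By
  Lemma~\ref{lem:filter}, stays never overlap across an edge of level
  above $2b$.
\end{enumerate}
A meal lies within a stay in each conveyor, so the protocol is safe.

By Lemma~\ref{lem:time}, an inner passage lasts $O(X\mu+X^2\nu)$. Taking
this as $h$, the same lemma bounds an outer passage by
\[
O\bigl(X^2(X\mu+X^2\nu)\bigr)=O(\Delta\mu+\Delta^{4/3}\nu).
\]
Lemma~\ref{lem:door} completes the proof.
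\end{proof}

\subsection{Composing a cascade of conveyors}

Fact L2 does not require the levels in $I$ to be consecutive. One conveyor
can therefore work on several separate bands of levels at once. To exploit
this, we keep track of the contention that remains at each level.

\begin{defn}[\textbf{Profile}]
A \emph{profile} is a map $e$ from levels to non-negative integers. A nest
of stages \emph{achieves} $e$ if, whatever its innermost body and for every
level $\ell$, each stay in its innermost stage overlaps fewer than
$2^{e(\ell)}$ stays of $\ell$-parents in that stage.
\end{defn}

By Lemma~\ref{lem:door} and L1, the doorway alone achieves $e(\ell)=\ell$.
A nest that achieves $e=0$ is safe, since one endpoint of every edge is a
parent of the other.

Given a nest that achieves $e$, a set $I$ of levels and an integer
$r\ge1$, define
\[
e'(\ell)=
\begin{cases}
\max\{e(\ell)-r,\,0\} & \text{if }\ell\in I,\\
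e(\ell) & \text{otherwise.}
\end{cases}
\]
Let $K(I,r)$ be the conveyor with station map $s_I$ and no peers, in which
$\ell$-parents have weight $2^{-e'(\ell)}$ for each $\ell\in I$.

\begin{lemma}[One step of the cascade]
\label{lem:step}
If $K(I,r)$ is placed inside a nest that achieves $e$, then the new nest
achieves $e'$, and the load of $K(I,r)$ is at most
$\sum_{\ell\in I}2^{\min\{e(\ell),\,r\}}$.
\end{lemma}
\begin{proof}
A passage overlaps fewer than $2^{e(\ell)}$ passages of $\ell$-parents. For
$\ell\in I$ each has weight $2^{-e'(\ell)}$, and
$e(\ell)-e'(\ell)=\min\{e(\ell),r\}$. This bounds the load. For $\ell\in I$,
Lemma~\ref{lem:filter} shows that a stay overlaps fewer than
$2^{e'(\ell)}$ stays of $\ell$-parents. For the other levels, the bound is
inherited from the enclosing stage.
\end{proof}

\begin{theorem}[Exponent $8/7$]
\label{thm:eightsevenths}
In the model of Section~\ref{sec:systems}, every conflict graph has a
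deterministic protocol with response time
$O(\Delta^{8/7}\log^{12}(2\Delta)\,(\mu+\nu))$.
\end{theorem}
\begin{proof}
Let $a$ be the least integer with $\Delta<2^{7a}$. Put $X=2^a$, so that
$X^7\le128\Delta$, and take labels with $m=7a$ bits. Define
\[
a_i=\lfloor a/2^i\rfloor,\qquad q=\lfloor\log a\rfloor+1,\qquad
I_i=\{4a+u,\ 6a+u \mid a_{i+1}<u\le a_i\}.
\]
Then $a_0=a$, $a_{i+1}=\lfloor a_i/2\rfloor$ and $a_q=0$. Inside a doorway,
nest the conveyors $A,B,K_0,\dots,K_{q-1}$ of Table~\ref{tbl:cascade}, in
that order.

\begin{table}[ht]
\caption{The cascade, from the outermost conveyor to the innermost. The
last three columns give the upper bounds established in the proof.}
\label{tbl:cascade}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
Conveyor & Specification & Stations $L$ & Load $R$ & Delay $S$\\
\hline
$A$ & $K((3a,7a],\,4a)$ with peers & $X^4$ & $5aX^4$ & $O(X^4\nu)$\\
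$B$ & $K((5a,7a],\,2a)$ & $X^2$ & $2aX^2$ & $\nu$\\
$K_i$ & $K(I_i,\,a_i)$ & $2\cdot2^{a_i}$ & $4\cdot2^{a_i}$ & $\nu$\\
\hline
\end{tabular}
\end{center}
\end{table}

\noindent\textbf{Safety and loads.} We work from the outside in, starting
from the profile $e(\ell)=\ell$.
\begin{enumerate}
\item In $A$ we add the edges of level at most $3a$ as peer edges, as L3
  permits. The peer graph has degree less than $X^3$.
  Theorem~\ref{thm:fourthirds} and Lemma~\ref{lem:lockarb} therefore give
  an arbiter with delay $O(X^4\nu)$.

  The proof of Lemma~\ref{lem:step} still applies to the levels in
  $(3a,7a]$, which contribute at most $4aX^4$ to the load. The peers add
  less than $X^3$, and by Lemma~\ref{lem:filter} their stays never
  overlap. So after $A$ the profile is $\max\{\ell-4a,0\}$ at every level
  $\ell$.
\item By Lemma~\ref{lem:step}, $B$ has load at most $2aX^2$. It lowers the
  profile to $\max\{\ell-6a,0\}$ on $(5a,7a]$. After $B$, the profile is
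  therefore
  \[
  e(4a+u)=e(6a+u)=u\qquad(1\le u\le a),
  \]
  and zero at all other levels.
\item The sets $I_0,\dots,I_{q-1}$ partition the levels at which this
  profile is not zero. On $I_i$ it is at most $a_i$, so $K_i$ lowers it to
  zero there. The load of $K_i$ is at most
  $2\sum_{u=1}^{a_i}2^u\le4\cdot2^{a_i}$. Since
  $|I_i|=2\lceil a_i/2\rceil\le a_i+1$, it has at most $2\cdot2^{a_i}$
  stations.
\end{enumerate}
The full nest achieves the zero profile, so the protocol is safe.

\medskip
\noindent\textbf{Response time.} We work from the inside out. Put
$\lambda=\mu+\nu$ and $C=672$, and define
\[
H_i=C^{\,q-i}\,4^{a_i}\lambda\qquad(0\le i\le q).
\]
A meal lasts at most $H_q=\lambda$. Suppose that the body of $K_i$ lasts at
most $H_{i+1}$. Since $4^{a_{i+1}}\le2^{a_i}$, Lemma~\ref{lem:time} bounds a
passage through $K_i$ by
\[
48\cdot2^{a_i}\bigl(H_{i+1}+\nu+12\cdot2^{a_i}\nu\bigr)
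\;\le\;48\cdot2^{a_i}\cdot14\,C^{\,q-i-1}\,2^{a_i}\lambda
\;=\;H_i .
\]
By downward induction, a passage through $K_0$ lasts at most
$H_0=C^qX^2\lambda$. This is $O(a^{10}X^2\lambda)$, because $C<2^{10}$.

Two more applications of Lemma~\ref{lem:time} bound a passage through $B$
by
\[
O\bigl(aX^2\cdot a^{10}X^2\lambda\bigr)=O(a^{11}X^4\lambda),
\]
and a passage through $A$ by
\[
O\bigl(aX^4\cdot a^{11}X^4\lambda\bigr)=O(a^{12}X^8\lambda).
\]
Finally, $X^8=O(\Delta^{8/7})$ and $a=O(\log(2\Delta))$, and by
Lemma~\ref{lem:door} the doorway costs a constant factor.
\end{proof}

The constructions of Lemmas~\ref{lem:decomp} and~\ref{lem:labels} take time
polynomial in $N$. They are carried out once, before the system starts.

\section{Related Work}
\label{sec:related}

We first compare our protocols with the closest deterministic solutions,
and then turn to other approaches.

\subsection{Comparison with queues and doorways}

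Awerbuch and Saks~\cite{AS90} introduced the distributed queue, in which
conflicting jobs hold different positions and advance towards the front.
The ride of our conveyor follows that idea. Their queue enforces exact
exclusion, so it needs at least as many positions as there are mutually
conflicting jobs. In a conveyor, the number of positions is decoupled from
the degree. Controllers wait outside until the station is free enough, and
the weights decide how much exclusion is enforced.

Choy and Singh~\cite{CS95} combine doorways with a fixed colouring. Our
outermost stage is their asynchronous doorway. Rhee~\cite{Rhee98} uses an
arbitrary resource allocation protocol as a subroutine that guards entry to
queues, and Lemma~\ref{lem:lockarb} is an instance of this idea. The gain
here comes from running the subroutine only on the peer graph, whose degree
is polynomially smaller than $\Delta$.

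These earlier protocols have advantages that ours lack. Awerbuch and Saks,
and Rhee, allow conflicts that are not known in advance. Choy and Singh
confine the effect of a crash to a constant distance. All three also bound
the number of messages. Our improvement concerns the response time on a
fixed graph without failures.

\subsection{Early works}

Lynch~\cite{Lyn81} showed that response time can be made independent of the
size of the network, with a bound exponential in the number of colours
given to the resources. Styer and Peterson~\cite{SP88} reduced the
dependence on $\Delta$ to quasi-polynomial. The edge reversal protocol of
Chandy and Misra~\cite{CM84} is simpler than either, but its waiting chains
can span the graph. The same is true of the feedback controllers
of~\cite{CVS18}. That paper presents hub control and local control as two
separate architectures. Theorem~\ref{thm:hub} uses both together.

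\subsection{Other approaches}

Bar-Ilan and Peleg~\cite{BP92} study synchronous and randomised resource
allocation. Awerbuch, Cowen and Smith~\cite{ACS94} give a randomised
asynchronous protocol with expected response time linear in $\Delta$.
Theorem~\ref{thm:hub} comes within a factor $O(\log N)$ of this on a fixed
graph, in every execution and without random bits. Tsay and
Bagrodia~\cite{TB94} achieve optimal failure locality, with response time
$O(N)$ when nothing fails. Recent randomised results concern wait-free
locks under an oblivious scheduler~\cite{BB22} and local mutual exclusion
in anonymous dynamic networks~\cite{CDR25}.

The guarantee of Lemma~\ref{lem:filter} is one-sided: a vertex overlaps few
of its parents, but a parent may overlap many other vertices. It is an
analogue in time of the arbdefective colourings of Barenboim and
Elkin~\cite{BE11}, which bound the out-degree within each colour class.

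\section{Conclusion and Future Work}
\label{sec:conc}

On a fixed conflict graph without failures, neither a clock nor randomness
is needed for a response time close to linear in the degree. One conveyor
with hub arbiters gives $O(\Delta\mu+\Delta\nu\log N)$. Nested conveyors
give exponent $8/7$, up to logarithms of $\Delta$, with no dependence on
$N$. Each result is assembled from the same two facts about a single
component, Lemmas~\ref{lem:filter} and~\ref{lem:time}.

We do not know whether $O(\Delta(\mu+\nu))$, or even
$\Delta^{1+o(1)}(\mu+\nu)$, can be achieved deterministically for all $N$.
We have no lower bound above the linear one, and we do not claim that $8/7$
is optimal. We also leave open whether a subquadratic deterministic bound
can be combined with constant failure locality, or with conflicts that are
revealed only at run time.

\end{document}
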